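# A Short Proof of the Convergence Advantage of Linear Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear backpropagation (LinBP) differs from backpropagation (BP) by omitting ReLU derivatives from the backward pass. The main theorems of Li, Guo, Liu, and Zhang state that, in Gaussian teacher-student models with a small step size, LinBP comes at least as close to the target as BP in expected $\ell_1$ distance. This paper proves both theorems from Chebyshev's inequality for monotone functions and dominated convergence. The proof needs no formula for the expected BP gradient, gives a strict inequality, and applies to sampled gradients as well as to their expectations. Separately, we show that the step size of an attack must be restricted in terms of the perturbation budget, and we give an explicit range of step sizes for training with expected gradients.

## 1 Introduction

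Gradient methods are used both to train neural networks and to attack them, and in either task the backward pass need not compute a true gradient. Guo *et al.* [1] introduced LinBP, which treats ReLU units as linear during that pass, and observed that it improves the transfer of adversarial examples between models. Li *et al.* [2] then compared LinBP with BP in two teacher-student models, one for white-box attack and one for training. Their Theorems 1 and 2 assert that, for a small step size, the expected $\ell_1$ error of LinBP after $t$ steps is at most that of BP.

The argument in [2] is the only earlier one that we know. It evaluates the expected gradients in polar coordinates, computes conditional means of Gaussian variables, treats clipping by cases, and runs an induction along the unrolled recursion.

We replace these four steps with two observations. First, the units that distinguish BP from LinBP on average are those that are off for the student and on for the teacher. A one-variable correlation inequality shows that discarding them slows the initial decrease of the $\ell_1$ error. Second, this initial rate decides the comparison for small steps. The whole proof of both theorems is in Appendices A and B.

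Section 2 sets up the models. Section 3 states the results and relates our small-step hypothesis to the technical condition in [2]. Section 4 concludes.

## 2 Background and Preliminary Knowledge

We use one notation for both tasks. The target, written $\mathbf x^\star$ or $\mathbf w^\star$ in [2], is $y\in\mathbb R^d$, and the starting point is $x^{(0)}$. As in [2],
$$y\sim N(\mu_1\mathbf 1,\sigma_1^2I),\qquad x^{(0)}\sim N(0,\sigma_2^2I),\qquad \sigma_1,\sigma_2>0.$$
With $\sigma(u)=\max(u,0)$ acting entrywise, the loss is
$$\mathcal L(x)=\tfrac12\|V\sigma(Wx)-V\sigma(Wy)\|_2^2 .$$
The matrix $W\in\mathbb R^{n\times d}$ has independent standard Gaussian entries, and $W,V,y,x^{(0)}$ are independent. In both tasks $\mathbb E[V^TV]=cI$ for a constant $c$.

### 2.1 Model Training

Here $x$ is the weight vector of one neuron, the rows of $W$ are $n=N$ training inputs, and $V=I$. Thus $c=1$. The iterates are unconstrained, which we express by setting $\epsilon=\infty$ below.

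### 2.2 White-box Adversarial Attack

Here $x$ is the input of a two-layer network, $d=d_1$, $n=d_2$, and $V\in\mathbb R^{d_3\times d_2}$ has independent standard Gaussian entries. Thus $c=d_3$. Given a budget $0<\epsilon<\infty$, the map $\mathrm{Clip}$ projects coordinatewise onto the box $x^{(0)}+[-\epsilon,\epsilon]^d$.

### 2.3 Linear Backpropagation

Let $D(x)=\mathrm{diag}(Wx>0)$. BP and LinBP use, respectively, the *sampled gradients*
$$
\begin{aligned}
F(x)&=W^TD(x)V^TV\big(\sigma(Wx)-\sigma(Wy)\big),\\
\tilde F(x)&=W^TV^TV\big(\sigma(Wx)-\sigma(Wy)\big).
\end{aligned}\tag{1}
$$
The iteration driven by a vector field $H$ with step size $\eta>0$ is
$$x^{(j+1)}=\mathrm{Clip}\big(x^{(j)}-\eta H(x^{(j)})\big).\tag{2}$$
We write $x^{(t)}$ for the BP iterates and $\tilde x^{(t)}$ for the LinBP iterates, both started at $x^{(0)}$, and set
$$\Delta_t=\mathbb E\|y-x^{(t)}\|_1-\mathbb E\|y-\tilde x^{(t)}\|_1 .$$

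The theorems of [2] are stated for Eq. (1), while their proofs use the *averaged gradients* $\mathbb E_{W,V}F$ and $\mathbb E_{W,V}\tilde F$. These define different iterations, and we treat both.

## 3 Theoretical Analyses

The framework of [2] builds on Tian's formula for the population gradient [3]. For a single neuron, LinBP is the GLM-tron update of Kakade *et al.* [4]. Wu *et al.* [5] compare the excess risks of GLM-tron and stochastic gradient descent, up to constant factors, on symmetric Bernoulli data.

We use two known elementary facts, both reproved below. One is Chebyshev's inequality for similarly ordered functions [6]. The other is the identity $\mathbb E_w[w\,\sigma(w^Ty)]=y/2$ for standard Gaussian $w$, a case of Lemma 1 of Goel, Klivans, and Meka [7].

Throughout, let
$$s=\mathrm{sgn}(y-x^{(0)}),\qquad \kappa=\sum_{i=1}^d\mathbb E\Big[|y_i|\,\mathbb 1\{|x^{(0)}_i|<|y_i|\}\Big]>0 .$$

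### 3.1 Theoretical Analyses for Adversarial Attack

The first lemma measures the progress that BP forgoes at one inactive unit.

**Lemma 1.** *If $w\sim N(0,I)$ is independent of $(x^{(0)},y)$, then*
$$\mathbb E\big[(s^Tw)\,\mathbb 1\{w^Tx^{(0)}\le0\}\,\sigma(w^Ty)\big]\ge\kappa/4 .$$

The second reduces the comparison to the starting point.

**Lemma 2.** *Run Eq. (2), with $0<\epsilon\le\infty$, for a random field $H$ that is almost surely continuous at $x^{(0)}$. Suppose that a single integrable random variable $B$ satisfies $\|H(x^{(j)})\|_1\le B$ whenever $j<t$ and $\eta t\le1/4$. Then*
$$\lim_{\eta t\to0}\frac{\mathbb E\|y-x^{(t)}\|_1-\mathbb E\|y-x^{(0)}\|_1}{\eta t}=\mathbb E\big[s^TH(x^{(0)})\big].$$

Together they give Theorem 1 of [2], with a strict gap.

**Theorem 1.** *Consider the attack model, with sampled or averaged gradients. There is $\tau>0$, depending only on $d_1,d_2,d_3,\mu_1,\sigma_1,\sigma_2,\epsilon$, such that for every $t\ge1$ and every $0<\eta\le\tau/t$,*
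$$\mathbb E\|y-\tilde x^{(t)}\|_1\le\mathbb E\|y-x^{(t)}\|_1-\frac{d_2d_3\kappa}{8}\,\eta t .$$

The lemmas are proved in Appendix A and the theorem in Appendix B.

### 3.2 Theoretical Analyses for Model Training

The same proof, with a different choice of $B$, gives Theorem 2 of [2].

**Theorem 2.** *Consider the training model, with sampled or averaged gradients. There is $\tau>0$, depending only on $d,N,\mu_1,\sigma_1,\sigma_2$, such that for every $t\ge1$ and every $0<\eta\le\tau/t$,*
$$\mathbb E\|y-\tilde x^{(t)}\|_1\le\mathbb E\|y-x^{(t)}\|_1-\frac{N\kappa}{8}\,\eta t .$$

Neither proof uses the Gaussian law of $y$. Any integrable target that is independent of the other variables and not almost surely zero is allowed, including a fixed nonzero one.

### 3.3 Discussions about $\eta$ and $t$

We have expressed the smallness of $\eta$ as $\eta\le\tau/t$, and our proof does not give a numerical value of $\tau$. This subsection compares that hypothesis with the one in [2]. Nothing in it is needed for Theorems 1 and 2.

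Put $a=\eta nc/2$. With $\theta$ the angle between $x$ and $y$, let
$$p(x)=\theta y-\|y\|_2\sin\theta\,\frac{x}{\|x\|_2},\qquad p(0)=\pi y .$$
In [2, Section 3.3], a small step size is specified by the following condition, which comes from unrolling the averaged BP iteration:
$$\Big|\frac a\pi\sum_{j=0}^{m-1}(1-a)^{m-1-j}p_i(x^{(j)})\Big|<\big|(1-a)^m(y_i-x_i^{(0)})\big|\quad(1\le m\le t,\ 1\le i\le d).\tag{3}$$
Both sides are random, so Eq. (3) defines an event $\mathcal C$ rather than a set of step sizes.

**Proposition 1.**

*(a) If $\mathbb P(\mathcal C)=1$, then $d=1$ and $a\le1/2$.*

*(b) As $\eta t\to0$, $\mathbb P(\mathcal C)\to1$. After decreasing $\tau$, Theorems 1 and 2 also hold with both errors conditioned on $\mathcal C$.*

*(c) For either kind of gradient, there are attack instances with $t=1$, $\eta$ arbitrarily small, and $\mathbb P(\mathcal C)$ arbitrarily close to $1$, in which BP has strictly smaller expected error than LinBP. This holds with or without conditioning on $\mathcal C$. In these instances $\epsilon$ is proportional to $\eta$ and all other parameters are fixed.*

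Thus no step size satisfies Eq. (3) almost surely when $d\ge2$, and satisfying it with high probability does not imply the attack inequality. The step size has to be small relative to the model parameters, including $\epsilon$, as in Theorem 1.

For the averaged iteration analyzed in [2], the next result covers the one-dimensional case left by part (a). It also removes Eq. (3) from the training theorem for all $\eta\le2/N$.

**Proposition 2.** *Use averaged gradients with $0<a\le1$. If $\epsilon=\infty$ or $d=1$, then $\Delta_t\ge0$ for every $t$.*

Both propositions are proved in Appendix C.

## 4 Conclusion

The small-step advantage of LinBP follows from a correlation between the sign of a coordinate's error and the event that a unit is inactive. This one inequality handles attack and training, with sampled or averaged gradients. It would be useful to find the sharp range of step sizes for clipped attacks, which by Proposition 1 depends on the budget.

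## Appendix A: Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Write $x=x^{(0)}$. Fix $y$, $w\ne0$, an index $i$, and all coordinates of $x$ other than $x_i$. As functions of $x_i$,
$$f=w_i\,\mathrm{sgn}(y_i-x_i)\qquad\text{and}\qquad g=\mathbb 1\{w^Tx\le0\}$$
are both nonincreasing if $w_i\ge0$, and both nondecreasing otherwise. For independent copies $U,U'$ of $x_i$ we therefore have $(f(U)-f(U'))(g(U)-g(U'))\ge0$. Taking expectations gives Chebyshev's inequality
$$\mathbb E_{x_i}[fg]\ge\mathbb E_{x_i}[f]\;\mathbb E_{x_i}[g].$$

By the symmetry of $x_i$, $\mathbb E_{x_i}[f]=w_im_i$, where $m_i=\mathrm{sgn}(y_i)\,\mathbb P_x(|x_i|<|y_i|)$ depends only on $y_i$. By the symmetry of $x$, $\mathbb E_x[g]=1/2$. Averaging over the other coordinates of $x$ thus yields
$$\mathbb E_x\big[s_iw_i\mathbb 1\{w^Tx\le0\}\big]\ge\tfrac12m_iw_i.\tag{4}$$
Since $w$ and $-w$ have the same law and $\sigma(u)-\sigma(-u)=u$,
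$$\mathbb E_w[w\,\sigma(w^Ty)]=\tfrac12\mathbb E_w[ww^Ty]=y/2.\tag{5}$$
Multiply Eq. (4) by $\sigma(w^Ty)\ge0$ and average over $w$. The right side becomes $\frac14m_iy_i=\frac14|y_i|\,\mathbb P_x(|x_i|<|y_i|)$. Summing over $i$ and averaging over $y$ proves the lemma. ∎

**Proof of Lemma 2.** Take any sequence of pairs $(\eta,t)$ with $1/4\ge\eta t\to0$. Clipping never increases the $\ell_1$ distance from $x^{(0)}$. Hence all iterates up to time $t$, before and after clipping, lie within distance $\eta tB$ of $x^{(0)}$. In particular,
$$Q=\frac{\|y-x^{(t)}\|_1-\|y-x^{(0)}\|_1}{\eta t}\qquad\text{satisfies}\qquad|Q|\le B.$$
Almost surely, $\eta tB$ is eventually smaller than both $\epsilon$ and $\min_i|y_i-x_i^{(0)}|$. Then no clipping occurs and $\mathrm{sgn}(y-x^{(t)})=s$, so
$$Q=\frac{s^T(x^{(0)}-x^{(t)})}{\eta t}=\frac1t\sum_{j<t}s^TH(x^{(j)})\longrightarrow s^TH(x^{(0)})$$
by continuity. Dominated convergence completes the proof. ∎

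## Appendix B: Proof of Theorem 1 and Theorem 2

We first check that Lemma 2 applies. Since $\sigma$ is $1$-Lipschitz, both fields in Eq. (1) satisfy
$$\|H(x)\|_2\le K\|x-y\|_2,\qquad K=\|V\|_{\mathrm{op}}^2\|W\|_F^2 .$$
They are continuous wherever $Wx$ has no zero entry, which holds almost surely at any given $x\ne0$. The averaged fields therefore satisfy the same bound with $K$ replaced by the constant $\mathbb EK$, and are continuous at every $x\neq0$ by dominated convergence.

In the attack model the iterates stay in the box, so we may take
$$B=\sqrt d\,K\big(\|x^{(0)}-y\|_2+\epsilon\sqrt d\big).$$
In the training model each step multiplies $\|x-y\|_2$ by at most $1+\eta K$, so we may take
$$B=\sqrt d\,Ke^{K/4}\|x^{(0)}-y\|_2 .$$
Both are integrable, the second because $K$ is then a constant or a $\chi^2_{Nd}$ variable, independent of $(x^{(0)},y)$.

Let $w_1^T,\dots,w_n^T$ be the rows of $W$. Since $\mathbb E[V^TV]=cI$ and $(I-D(x))\sigma(Wx)=0$,
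$$\mathbb E_V\big[F(x)-\tilde F(x)\big]=c\,W^T(I-D(x))\,\sigma(Wy)=c\sum_{k=1}^nw_k\mathbb 1\{w_k^Tx\le0\}\,\sigma(w_k^Ty).\tag{6}$$
The vector $s$ does not depend on $(W,V)$. So, for either kind of gradient, Lemma 2, Eq. (6), and Lemma 1 give
$$\lim_{\eta t\to0}\frac{\Delta_t}{\eta t}=\mathbb E\big[s^T\big(F(x^{(0)})-\tilde F(x^{(0)})\big)\big]\ge\frac{nc\kappa}4>0 .$$
Hence there is $\tau>0$ such that $\Delta_t\ge nc\kappa\,\eta t/8$ whenever $\eta t\le\tau$. This is Theorem 1 when $nc=d_2d_3$ and Theorem 2 when $nc=N$. ∎

## Appendix C: Proofs for Section 3.3

These supplementary results use the closed form of the averaged iteration from [2], [3], which we rederive. For $x\neq0$, choose coordinates on a plane containing $x$ and $y$ in which they have polar angles $0$ and $\theta$. The component of $w$ orthogonal to this plane averages to zero, and its squared length in the plane has mean $2$. Therefore
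$$2\pi\,\mathbb E_w\big[w\mathbb 1\{w^Tx\le0\}\sigma(w^Ty)\big]=2\|y\|_2\int_{\pi/2}^{\pi/2+\theta}\binom{\cos\phi}{\sin\phi}\cos(\phi-\theta)\,d\phi=p(x).$$
For $d=1$ or $x=0$, equality of the outer terms follows from Eq. (5). By Eqs. (5) and (6), one averaged step, before clipping, is
$$\text{LinBP: }x\mapsto(1-a)x+ay,\qquad\text{BP: }x\mapsto(1-a)x+ay-\frac a\pi p(x).\tag{7}$$

**Proof of Proposition 1.** (a) For $m=i=1$, Eq. (3) reads
$$\frac a\pi|p_1(x^{(0)})|<|1-a|\,|y_1-x_1^{(0)}| .$$
Let $d\ge2$. At $y=(1,0,\dots,0)$ and $x^{(0)}=(1,1,0,\dots,0)$, the right side vanishes and $p_1=\pi/4-1/2>0$. By continuity the inequality fails on a neighborhood of this pair, which has positive probability. If $d=1$ and $x^{(0)}<0<y$, it reads $ay<|1-a|(y-x^{(0)})$. Taking $x^{(0)}$ near $0$ forces $a\le|1-a|$, that is, $a\le1/2$.

(b) For $at<1$, the left side of Eq. (3) is at most $2at\|y\|_2$ and the right side is at least $(1-at)|y_i-x_i^{(0)}|$. Thus $\mathbb 1_{\mathcal C}\to1$ almost surely as $\eta t\to0$. Replacing $Q$ by $Q\mathbb 1_{\mathcal C}/\mathbb P(\mathcal C)$ in the proof of Lemma 2 leaves the limit unchanged.

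(c) Take $t=1$, $\mu_1=\pi$, $\sigma_1=1/d$, $\sigma_2=1$, and $\epsilon=a\pi/2$. Write $e=y-x^{(0)}$, and let $T$ be truncation to $[-\pi/2,\pi/2]$. With averaged gradients, LinBP moves coordinate $i$ by $aT(e_i)$ and BP moves it by $aT(e_i-p_i(x^{(0)})/\pi)$. Bounded convergence and exchangeability of the coordinates give
$$\lim_{a\to0}\frac{\Delta_1}{ad}=L_d:=\mathbb E\Big[s_1\Big(T(e_1)-T\big(e_1-p_1(x^{(0)})/\pi\big)\Big)\Big].$$
Conditioning on $\mathcal C$ gives the same limit, since $\mathbb 1_{\mathcal C}\to1$ as in (b).

Now let $d\to\infty$ and put $Z=x_1^{(0)}\sim N(0,1)$. In probability $y_1\to\pi$, and the law of large numbers gives $\theta\to\pi/2$ and $\|y\|_2/\|x^{(0)}\|_2\to\pi$. So $e_1\to\pi-Z$ and $e_1-p_1(x^{(0)})/\pi\to\pi/2$. It follows that
$$\lim_{d\to\infty}L_d=\pi\,\mathbb P(Z>\pi)-\mathbb E\,\sigma\Big(\frac\pi2-|\pi-Z|\Big)\le\pi\,\mathbb P(Z>3)-\Big(2-\frac\pi2\Big)\mathbb P(2\le Z\le3).$$
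This is negative, because $\mathbb P(Z>3)<0.0014$ and $\mathbb P(2\le Z\le3)>0.021$. Fix $d$ with $L_d<0$, and then take $a$ small.

For sampled gradients, the two arguments of $T$ become the first coordinates of $-2\tilde F(x^{(0)})/(d_2d_3)$ and $-2F(x^{(0)})/(d_2d_3)$. By the law of large numbers, they converge in probability to the previous arguments as $d_3\to\infty$ and then $d_2\to\infty$. The limit in $a$ is therefore negative for suitable fixed $d_2,d_3$. ∎

**Proof of Proposition 2.** Suppose first that $d=1$ and, by symmetry, $y>0$. Then $p\ge0$, and $p(x)=0$ for $x>0$. If $x^{(0)}>0$, the two runs coincide. If $x^{(0)}<0$, monotonicity of $x\mapsto\mathrm{Clip}((1-a)x+ay)$ gives $x^{(t)}\le\tilde x^{(t)}\le y$ by induction.

Now let $d\ge2$ and $\epsilon=\infty$. Condition on $y$ and rescale so that $\|y\|_2=1$. Write $x^{(0)}=uy+z$ with $z\perp y$, where $z\ne0$ almost surely. By Eq. (7), $x^{(j)}=u_jy+r_jz/\|z\|_2$, with $r_j>0$ and
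$$u_{j+1}=(1-a)u_j+a\big(1-\psi(\theta_j)\big),\qquad r_{j+1}=(1-a)r_j+\frac a\pi\sin^2\theta_j.\tag{8}$$
Here $\cot\theta_j=u_j/r_j$, and $\psi(\theta)=(\theta-\sin\theta\cos\theta)/\pi$ increases from $0$ to $1$ on $[0,\pi]$. Consequently
$$y-x^{(t)}=(y-\tilde x^{(t)})+\alpha y-\beta z,\qquad\alpha=a\sum_{j<t}(1-a)^{t-1-j}\psi(\theta_j),$$
where $\alpha,\beta\ge0$ depend only on $u$ and $\|z\|_2$. Since $y-\tilde x^{(t)}=(1-a)^t(y-x^{(0)})$, taking the inner product with $s$ gives
$$\|y-x^{(t)}\|_1-\|y-\tilde x^{(t)}\|_1\ge\alpha\,s^Ty-\beta\,s^Tz.\tag{9}$$
The law of $x^{(0)}$ is invariant under changing the sign of $u$ or of $z$. It suffices to show that the right side of Eq. (9) has a nonnegative sum over the four starting points $\pm uy\pm z$, with $u\ge0$.

We claim that $\alpha(-u)\ge\alpha(u)$. Mark the run from $-uy+z$ with primes. The conditions $|u_j'|\le u_j$ and $r_j'\ge r_j$ hold at $j=0$. They imply $\theta_j\le\theta_j'\le\pi-\theta_j$, so $\psi(\theta_j)\le\psi(\theta'_j)\le1$ and $\sin\theta_j\le\sin\theta_j'$. By Eq. (8), $u_{j+1}\pm u'_{j+1}\ge0$ and $r'_{j+1}\ge r_{j+1}$. The conditions therefore persist, and the claim follows.

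The function
$$h(\lambda)=y^T\big(\mathrm{sgn}(\lambda y-z)+\mathrm{sgn}(\lambda y+z)\big)$$
is odd and nondecreasing. Hence the four $\alpha$ terms sum to
$$\alpha(u)h(1-u)+\alpha(-u)h(1+u)\ge\alpha(u)\big(h(u+1)-h(u-1)\big)\ge0 .$$
For each $\lambda=1\mp u$, the two $\beta$ terms sum to $\beta\,z^T\big(\mathrm{sgn}(\lambda y+z)-\mathrm{sgn}(\lambda y-z)\big)$, which is nonnegative because $\mathrm{sgn}$ is nondecreasing. ∎
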